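# Minimax tests on the components of mixture densities for arbitrary mixing weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent samples are drawn from mixtures of $M$ unknown densities with known, varying weights, and we test whether their components coincide. Known minimax results for this problem are asymptotic and describe the weights through one eigenvalue. We determine the minimax separation distance for all sample sizes, all $M$, all weights and all error levels $\gamma\le 1/2$, up to factors that depend only on the wavelet and on the radius of the function class. The answer is a finite-dimensional variational formula in the two Gram matrices of the weights. We also determine the price of adaptation to unknown smoothness for all weights. Examples show that weights with the same smallest eigenvalue can give distances that differ by a power of $M$.

## 1 Introduction

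### 1.1 Mixture model with varying mixing weights

In many surveys the subgroup of an individual is not recorded, while the proportion of each subgroup in the individual's department or district is known. Each observation then follows a mixture whose weights are known and vary across observations. Maiboroda [11] showed how to recover the components by linear inversion of the weights. Fan, Ke and Shi [8] study estimation with a growing number of components.

The two-sample testing problem in this model was introduced by Autin and Pouet [3], after the case $M=1$ had been treated by Butucea and Tribouley [7]. In [3] both samples have size $n$, and the Gram matrices of the weights have all their eigenvalues at least $Kn$. For smoothness $s$, the main result is that testing with total error $\gamma$ is asymptotically possible at distance $Cn^{-2s/(4s+1)}$ if $C>C_\gamma$, and impossible if $C<c_\gamma$. The same authors later treated unknown smoothness [4] and a smallest eigenvalue that degenerates with $n$ [5]. To our knowledge, all these results keep $M$ and $\gamma$ fixed.

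These results do not determine the effect of the weights. The constant $C_\gamma$ of [3] has order $K^{-1/2}\gamma^{-1/4}$, while $c_\gamma$ has order at most $M^{-1/2}$. Since $K\le 1/M$, their ratio has order at least $M$.

We prove upper and lower bounds whose ratio, for $\gamma\le1/2$, is bounded independently of the sample sizes, $M$, the weights, $s$ and $\gamma$. No eigenvalue hypothesis is made, and the sample sizes may differ. We then prove matching bounds for unknown $s$.

The lower bounds use Ingster's random-sign priors and second moment method [9], and the adaptive result uses the combination of resolution levels introduced by Spokoiny [13]. The main work is the upper bound, which shows that the best second moment bound can be attained. For Gaussian shifts with a simple null hypothesis, the sharpness of such bounds is studied in [1] and, through the Gaussian reverse Hölder inequality, in [2]. Here the data are not Gaussian, and the null hypothesis contains $M$ unknown densities with no smoothness. We use an argument that needs only conditional variances (Lemma 6.3), together with a way of splitting the samples that works for all weights (Lemma 6.4).

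Some ingredients of the test are classical. Expanding a second moment by polynomial degree is standard in the low-degree method [10]. Estimating a polynomial from separate batches of data is standard in functional estimation [12]. The norm we put on polynomials is the Fischer–Bargmann norm [6].

Section 2 presents the test and the theorems, Section 3 gives examples, and Section 4 lists open questions. The proofs are in Section 5 and the technical lemmas are in the Appendix.

### 1.2 Wavelet framework

Let $\phi,\psi$ be bounded functions supported in $[-L,L[$, where $L$ is a positive integer and $\int\psi=0$. Put $\phi_{jk}=2^{j/2}\phi(2^j\cdot-k)$ and $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$. We assume that $\{\phi_{jk},\psi_{j'k}:j'\ge j,\ k\in\mathbb Z\}$ is an orthonormal basis of $L_2(\mathbb R)$ for every $j\ge0$.

Let $P_j$ be the orthogonal projection onto the closed span of $(\phi_{jk})_k$. The Besov ball used in [3] is
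$$\mathcal B^s_{2,\infty}(R)=\{f\in L_2:\ \|f-P_jf\|_2^2\le R\,2^{-2js}\text{ for all }j\ge0\}.$$
We fix $R>0$ and set
$$A=\max(1,R,2L\|\phi\|_\infty^2),\qquad c_0=\tfrac12\min(R,R^2,1/L),\qquad c_1=\frac{c_0}{\max(2,\|\psi\|_\infty)}.$$

### 1.3 Mathematical description of the testing problem

We observe independent variables $Y_1,\dots,Y_n,Z_1,\dots,Z_m$. The density of $Y_i$ is $\sum_{u=1}^M\omega_u(i)p_u$, and that of $Z_i$ is $\sum_{u=1}^M\sigma_u(i)q_u$. The probability vectors $\omega(i),\sigma(i)\in\mathbb R^M$ are known and arbitrary. Their Gram matrices are
$$\Gamma=\sum_{i=1}^n\omega(i)\omega(i)^*,\qquad \Gamma'=\sum_{i=1}^m\sigma(i)\sigma(i)^*.$$
We write $^*$ for transposition, $\preceq$ for the semidefinite order, and $|\cdot|$ for the Euclidean or $\ell^2$ norm.

All the $p_u,q_u$ are probability densities on $\mathbb R$ bounded by $R$, as in the proofs of [3]. The hypotheses are
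$$\Theta_0=\{p_u=q_u\text{ for all }u\},$$
$$\Theta_1(s,r)=\Big\{p_u-q_u\in\mathcal B^s_{2,\infty}(R)\text{ for all }u,\ \ \max_u\|p_u-q_u\|_2\ge r\Big\}.$$
One may also bound the $L_2$ norms of the components by $R$, as in the null hypothesis of [3]. This changes nothing below, because the densities in our lower bounds satisfy that condition.

**The minimax setting.** For a test $\Delta$ and an alternative $\Theta$, let
$$\mathcal R(\Delta,\Theta)=\sup_{\Theta_0}\mathbb P(\Delta=1)+\sup_{\Theta}\mathbb P(\Delta=0),$$
with $\sup\emptyset=0$. Note that $\Theta_1(s,r)$ is empty for $r>\sqrt{2R}$.

**Definition 1.1.** For $0<\gamma<1$, the minimax separation distance $r^*(s,\gamma)$ is the infimum of the $r>0$ for which some test satisfies $\mathcal R(\Delta,\Theta_1(s,r))\le\gamma$.

**The critical radius of the weights.** For $D>0$, let $h_D(x)=x^2/(D+|x|)$. This function is even and convex in $x$, it is nonincreasing in $D$, and
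$$\tfrac12\min(x^2/D,|x|)\le h_D(x)\le\min(x^2/D,|x|).\tag{1}$$
Let $\mathbb B=\{b\in\mathbb R^M:\|b\|_\infty=1\}$. For a matrix $G\succeq0$, define
$$\mathcal E(G,D,r)=\min_\pi\iint\exp\big(h_D(r^2\,b^*Gb')\big)\,d\pi(b)\,d\pi(b'),$$
where $\pi$ runs over the probability measures on $\mathbb B$. By Lemma 6.1, measures with at most $M$ atoms suffice. Since $h_{\theta D}(\theta x)=\theta h_D(x)$, Jensen's inequality gives
$$\mathcal E(G,D',\theta r)\ge\mathcal E(G,D,r)^{\theta^2}\qquad\text{for }\theta\ge1,\ D'\le\theta^2D.\tag{2}$$

Write $\mathcal E_s(G,r)=\mathcal E(G,r^{-1/s},r)$. The corresponding exponent is
$$H_s(r,x)=h_{r^{-1/s}}(r^2x)=\frac{x^2}{r^{-4-1/s}+r^{-2}|x|}.\tag{3}$$
Thus $\mathcal E_s(G,\cdot)$ is continuous and nondecreasing, and it tends to $1$ at $0$.

**Definition 1.2.** The critical radius is $\rho_s(\gamma)=\max\{\rho_s(\Gamma,\gamma),\rho_s(\Gamma',\gamma)\}$, where
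$$\rho_s(G,\gamma)=\max\{r\in\,]0,1]:\ \mathcal E_s(G,r)\le3/\gamma\}.$$

If $G$ is singular, then $\mathcal E(G,D,r)=1$ and $\rho_s(G,\gamma)=1$.

## 2 Nonparametric test procedure

### 2.1 Definition of the test procedure

Fix $j\ge0$, $D=2^j$, $0<\gamma<1$ and $r$ such that
$$0<r\le\tfrac1{10},\qquad \mathcal E(\Gamma,D,r)\ge3/\gamma,\qquad\mathcal E(\Gamma',D,r)\ge3/\gamma.\tag{4}$$
Then $\Gamma$ and $\Gamma'$ are invertible. Put $J=(\Gamma^{-1}+\Gamma'^{-1})^{-1}$, and let $\alpha$ be the $M\times\mathbb Z$ matrix with entries $\int(p_u-q_u)\phi_{jk}$. For each $G\in\{\Gamma,\Gamma'\}$ we build a statistic $T_G$ from estimators of
$$t=G^{-1/2}J\alpha.$$

**Batches.** Attach independent uniform labels $U_i,U_i'\in[0,1]$ to $Y_i,Z_i$, independently of the data. Put
$$\Gamma(\tau)=\sum_{U_i>\tau}\omega(i)\omega(i)^*,\qquad\Gamma'(\tau)=\sum_{U'_i>\tau}\sigma(i)\sigma(i)^*.$$
Call $\tau$ *regular* if $\Gamma(\tau)\succeq\Gamma/2$ and $\Gamma'(\tau)\succeq\Gamma'/2$. Let $\Phi(z)$ be the row vector $(\phi_{jk}(z))_{k\in\mathbb Z}$.

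For an integer $\ell\ge1$, put $\tau_a=a/(16\ell)$ and $\epsilon_a=(\tau_a-\tau_{a-1})/(1-\tau_{a-1})$. For $1\le a\le2\ell$, if $\tau_{a-1}$ is regular, set
$$X_a=\frac{G^{-1/2}J}{\epsilon_a}\Big[\Gamma(\tau_{a-1})^{-1}\!\!\sum_{\tau_{a-1}<U_i\le\tau_a}\!\!\omega(i)\Phi(Y_i)-\Gamma'(\tau_{a-1})^{-1}\!\!\sum_{\tau_{a-1}<U'_i\le\tau_a}\!\!\sigma(i)\Phi(Z_i)\Big].$$
Otherwise set $X_a=0$. Each $X_a$ has finitely many nonzero entries.

**Polynomials.** Consider real polynomials in the variables $x_{uk}$ and $y_{uv}$, where $1\le u,v\le M$ and $k\in\mathbb Z$. Declare the monomials orthogonal, with $\|x^\mu y^{\mu'}\|^2=\mu!\,\mu'!$ in multi-index notation. To an $M\times\mathbb Z$ matrix $X$ associate the operator
$$\mathcal D_X=\sum_{u,k}X_{uk}\Big[\partial_{x_{uk}}+\frac1{\sqrt{D+\ell}}\sum_vx_{vk}(\partial_{y_{uv}}+\partial_{y_{vu}})\Big].$$
These operators commute (Lemma 6.2). Let
$$w_\ell=\Big(\frac{e^4r^4}{\ell(D+\ell)}\Big)^\ell,\qquad\Psi(z)=\sum_{\ell\ge1}w_\ell z^{2\ell}.$$
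Choose a probability measure $\pi$ on $\mathbb B$ that minimizes $\iint\Psi(b^*Gb')\,d\pi\,d\pi$, and call the minimum $\mathcal I$. It is positive by (7) below. With $y=(y_{uv})$, define
$$F_\ell=\int\big(b^*G^{1/2}\,y\,G^{1/2}b\big)^\ell\,d\pi(b).$$

**Decision rule.** With $\nu_\ell^2=2^9A\ell^2$, put
$$Q_\ell=\sum_{E\subset\{1,\dots,2\ell\}}\nu_\ell^{-2|E|}\Big\|\Big(\prod_{a\in E}\mathcal D_{X_a}\Big)F_\ell\Big\|^2,\qquad T_G=\frac1{\mathcal I}\sum_{\ell\ge1}\frac{w_\ell}{4^\ell\,\ell!}\,Q_\ell.$$
The term of $Q_\ell$ with $E=\{1,\dots,2\ell\}$ is the square of an estimator of a polynomial of degree $2\ell$ in $t$. The other terms make $Q_\ell$ large also when that estimator has a large variance.

Let $T=T_\Gamma+T_{\Gamma'}$. Averaging over the labels gives the nonrandomized test
$$\Delta_{j,r,\gamma}=\mathbf 1\big\{\mathbb P(T>8/\gamma\mid Y,Z)>1/2\big\}.$$

### 2.2 Properties of the test statistic

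In this subsection we assume (4).

**Proposition 2.1.** On $\Theta_0$ we have $\mathbb E(T)\le2$.

**Proposition 2.2.** If
$$\max_u\|P_j(p_u-q_u)\|_2\ge2^{11}\sqrt A\,r,\tag{5}$$
then $\mathbb P(T\le8/\gamma)\le\gamma/4$.

**Corollary 2.1.** The test $\Delta_{j,r,\gamma}$ has first type error at most $\gamma/2$. Under (5), its second type error is at most $\gamma/2$.

### 2.3 Minimax performance of the test procedure

The following statements hold for all $n,m,M\ge1$, all mixing weights and all $0<\gamma<1$.

**Theorem 2.1 (Upper bound).** For every $s>0$ there is a test $\Delta$ such that
$$\mathcal R\big(\Delta,\Theta_1(s,2^{13}\sqrt A\,\rho_s(\gamma))\big)\le\gamma.$$

**Theorem 2.2 (Lower bound).** For every $s>0$ and every test $\Delta$,
$$\mathcal R\big(\Delta,\Theta_1(s,\tfrac13c_1(1-\gamma)\rho_s(\gamma))\big)>\gamma.$$

Together they give
$$\boxed{\ \tfrac13c_1(1-\gamma)\,\rho_s(\gamma)\ \le\ r^*(s,\gamma)\ \le\ 2^{13}\sqrt A\,\rho_s(\gamma).\ }$$

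When $s$ is unknown, only the threshold in Definition 1.2 changes. Let
$$\tilde\rho_s=\max_{G\in\{\Gamma,\Gamma'\}}\max\Big\{r\in\,]0,1]:\ \mathcal E_s(G,r)\le\frac3\gamma\ln\frac er\Big\}.$$

**Theorem 2.3 (Adaptation).** Let $0<s_1<s_2$. There are $\tilde c,\tilde C>0$, depending only on $s_1,s_2,R$ and the wavelet, with the following properties.

1. Some test satisfies $\mathcal R\big(\Delta,\bigcup_{s\ge s_1}\Theta_1(s,\tilde C\tilde\rho_s)\big)\le\gamma$.
2. Every test satisfies $\mathcal R\big(\Delta,\bigcup_{s_1\le s\le s_2}\Theta_1(s,\tilde c(1-\gamma)\tilde\rho_s)\big)>\gamma$.

### 2.4 Discussion about the critical radius

Assume here that $\Gamma$ and $\Gamma'$ are invertible. Define the *effective sample size* $N=\min\{N(\Gamma),N(\Gamma')\}$ by
$$N(G)=\min\Big\{z>0:\ \min_\pi\iint e^{(b^*Gb'/z)^2}\,d\pi\,d\pi\le3/\gamma\Big\}.$$
It does not depend on $s$.

**Proposition 2.3.** If $N\ge(\ln(3M/\gamma))^{2s+1/2}$, then
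$$N^{-\frac{2s}{4s+1}}\le\rho_s(\gamma)\le2N^{-\frac{2s}{4s+1}}.$$

Under the hypothesis of [3], keeping only the diagonal terms for a measure with $M$ atoms shows that $N\ge Kn/\sqrt{\ln(3M/\gamma)}$. The proposition therefore applies for large $n$. For $\gamma\le1/2$, both $c_\gamma$ and $C_\gamma$ can then be replaced by fixed multiples of the same quantity $(n/N)^{2s/(4s+1)}$.

For closed forms, put
$$\Upsilon(V,z)=\min\Big\{1,\ \max\Big((V\sqrt z)^{\frac{2s}{4s+1}},\ \sqrt{Vz}\Big)\Big\}.$$
Call a finite family of nonzero vectors $\lambda_1,\lambda_2,\dots$ *norming* if $\max_i|\lambda_i^*b|\ge\|b\|_\infty$ for all $b\in\mathbb R^M$. The canonical basis $(e_u)$ is norming.

**Proposition 2.4.** Let $G$ be positive definite.

(a) For every norming family, $\rho_s(G,\gamma)\le2\max_i\Upsilon\big(\lambda_i^*G^{-1}\lambda_i,\ln(3i/\gamma)\big)$.

(b) Number the components so that $V_u=(G^{-1})_{uu}$ is nonincreasing. Then
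$$\Upsilon\big(V_1,\ln(3/\gamma)\big)\le\rho_s(G,\gamma)\le2\max_u\Upsilon\big(V_u,\ln(3u/\gamma)\big).$$

(c) If moreover $G\preceq\kappa\operatorname{diag}(1/V_u)$ with $\kappa\ge1$, then
$$\rho_s(G,\gamma)\ge(2\kappa)^{-1/2}\max_u\Upsilon\big(V_u,\ln(3u/\gamma)\big).$$

## 3 Examples

### 3.1 Three mixture models

In these examples $m=n$, and both samples have the same weights.

**Model 1 (known labels).** Component $u$ is observed $n_u$ times, with $1\le n_1\le\dots\le n_M$. Proposition 2.4 applies with $\kappa=1$. Hence $\rho_s(\gamma)$ is within a factor $2$ of $\max_u\Upsilon(1/n_u,\ln(3u/\gamma))$.

In the next two models $M\ge2$ divides $n$. The weights are the columns of a symmetric stochastic matrix $W$, each used $n/M$ times, so that $\Gamma=(n/M)W^2$. Let $\Pi$ be the matrix with all entries $1/M$, and let $\varepsilon=\sqrt{KM}$.

**Model 2 (uniformly blurred labels).** Take $0<K\le1/M$ and $W=\varepsilon I+(1-\varepsilon)\Pi$.

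**Model 3 (one weak contrast).** Take $M$ even and $0<K\le1/(4M^2\ln(3M))$. Let $\vartheta$ have entries $\pm M^{-1/2}$ with sum zero, and put $W=\frac12(I+\Pi)-(\frac12-\varepsilon)\vartheta\vartheta^*$. The entries of $W$ are nonnegative. Its eigenvalue is $\varepsilon$ on $\vartheta$, and its eigenvalues on $\vartheta^\perp$ are at least $1/2$.

In Models 2 and 3, the smallest eigenvalue of $\Gamma$ is exactly $Kn$.

### 3.2 Connection between $K$ and the separation distance

**Corollary 3.1.** For any weights, if the least of the eigenvalues of $\Gamma$ and $\Gamma'$ equals $Kn>0$, then
$$\Upsilon\Big(\frac1{MKn},\ln\frac3\gamma\Big)\le\rho_s(\gamma)\le2\,\Upsilon\Big(\frac1{Kn},\ln\frac{3M}\gamma\Big).$$
Model 3 attains the left side and Model 2 attains the right side, each within a factor $6$.

For fixed $M$ and $\gamma$, this gives the rate $(Kn)^{-2s/(4s+1)}$ whenever $Kn\ge1$, also when $K\to0$. When $M$ varies, $K$ no longer determines the answer. For fixed $\gamma$ and large $n$, Models 2 and 3 with the same $n,M,K$ have separation distances whose ratio has order
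$$\big(M\sqrt{\ln M}\big)^{2s/(4s+1)}.$$

The price of adaptation also depends on the weights. By (2), $\tilde\rho_s=\rho_s(\gamma')$ with $\gamma'=\gamma/\ln(e/\tilde\rho_s)$. For fixed $M,K,\gamma$, this yields the usual order $(\sqrt{\ln\ln n}/n)^{2s/(4s+1)}$. In Model 2 with $M\ge\ln n$, we have $\tilde\rho_s\ge n^{-1/2}$, so $\gamma'\ge\gamma/(2M)$. Corollary 3.1 then shows that adaptation costs only a constant factor.

## 4 Open questions

Our numerical constants are large, and we do not identify the exact asymptotic separation constant. The test involves a minimization over priors and polynomials of high degree, and we do not know whether $\rho_s(\gamma)$ can be attained in polynomial time for all weights. The case of estimated weights, raised in [3], is not treated here.

## 5 Proofs of main results

### 5.1 Proofs of Propositions and Corollaries

We first establish two facts under (4).

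*A conditional variance bound.* Fix $G$ and $\ell$. Put $\tilde X_a=X_a$ if $\tau_{a-1}$ is regular, and $\tilde X_a=t$ otherwise. Let $\tilde Q_\ell$ be $Q_\ell$ computed with the $\tilde X_a$. Let $\mathcal F_a$ be generated by the indices, labels and values of the observations whose label is at most $\tau_a$.

Given $\mathcal F_{a-1}$, the remaining observations are independent and keep their original laws. Each enters batch $a$ independently with probability $\epsilon_a\ge1/(16\ell)$. So, if $\tau_{a-1}$ is regular, $X_a$ has conditional mean $t$. It is then a sum of conditionally independent terms $\epsilon_a^{-1}\chi_i\,g_i\Phi(W_i)$. Here $W_i$ runs over the remaining observations of both samples, $\chi_i$ is the indicator of entering the batch, and the vectors $g_i\in\mathbb R^M$ are $\mathcal F_{a-1}$-measurable. Since $J\preceq G$,
$$\sum_ig_ig_i^*=G^{-1/2}J\big[\Gamma(\tau_{a-1})^{-1}+\Gamma'(\tau_{a-1})^{-1}\big]JG^{-1/2}\preceq2G^{-1/2}JG^{-1/2}\preceq2I.$$
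Bound the variance of each term by its second moment and apply Lemma 6.2(b). For every $\mathcal F_{a-1}$-measurable $F$ in the space $\mathbb H_\ell$ of that lemma, we obtain
$$\mathbb E\big(\|(\mathcal D_{\tilde X_a}-\mathcal D_t)F\|^2\mid\mathcal F_{a-1}\big)\le16\ell\cdot32A\ell\,\|F\|^2=\nu_\ell^2\|F\|^2.\tag{6}$$
This is trivial when $\tau_{a-1}$ is not regular. Hence Lemma 6.3 applies with $k=2\ell$, $\mathcal A_a=\mathcal D_{\tilde X_a}/\nu_\ell$ and $\mathcal A=\mathcal D_t/\nu_\ell$.

*A lower bound on $\mathcal I$.* Suppose that $h=h_D(r^2z)\ge1$, and take $\ell=\lfloor h\rfloor\ge h/2$. Since $r^2|z|\ge h$, we have
$$r^4z^2=h(D+r^2|z|)\ge\ell(D+\ell).$$
Therefore $\Psi(z)\ge e^{4\ell}\ge e^{2h}$. It follows that $e^{2h_D(r^2z)}\le e^2+\Psi(z)$ for all $z$. By Jensen's inequality and (4),
$$\mathcal I\ge9\gamma^{-2}-e^2\ge\gamma^{-2}.\tag{7}$$

**Proof of Proposition 2.1.** On $\Theta_0$ we have $t=0$, so $\tilde X_a=X_a$. Lemma 6.3(a) gives $\mathbb E(Q_\ell)\le4^\ell\|F_\ell\|^2$.

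By the multinomial formula, the $\ell$-th powers of two linear forms have inner product $\ell!$ times the $\ell$-th power of the inner product of the forms. Hence
$$\|F_\ell\|^2=\ell!\iint(b^*Gb')^{2\ell}\,d\pi\,d\pi.$$
Summing over $\ell$ gives $\mathbb E(T_G)\le1$ for each $G$. $\square$

**Proof of Proposition 2.2.** The $u$-th row of $\alpha$ has norm $\|P_j(p_u-q_u)\|_2$, and $\alpha=\Gamma^{-1}J\alpha+\Gamma'^{-1}J\alpha$. So for one of the two choices of $G$, the largest row norm $d$ of $\beta=G^{-1}J\alpha=G^{-1/2}t$ satisfies $d\ge2^{10}\sqrt A\,r$. Fix this $G$.

Let $\beta_{u_0}$ be a row of norm $d$, and put $b_0=\beta\beta_{u_0}^*/d^2$. By the Cauchy–Schwarz inequality, $b_0\in\mathbb B$ and
$$|t^*G^{1/2}b|=|\beta^*Gb|\ge d\,|b_0^*Gb|\qquad\text{for all }b.\tag{8}$$

The measure $\pi$ is a minimizer. Differentiating along $(1-\theta)\pi+\theta\delta_{b_0}$ at $\theta=0$ gives $\int\Psi(b_0^*Gb)\,d\pi(b)\ge\mathcal I$. Consequently, for some nonrandom $\ell\ge1$,
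$$\mu:=\int(b_0^*Gb)^{2\ell}\,d\pi(b)\ge2^{-\ell}\,\mathcal I/w_\ell.$$

Use Lemma 6.2(c), (8) and $((2\ell)!)^2\ge(2\ell/e)^{4\ell}\ge(\ell^4/4)^\ell$. They give
$$\big\|\nu_\ell^{-2\ell}\mathcal D_t^{2\ell}F_\ell\big\|^2\ge\Big(\frac{d^4}{2^{20}A^2(D+\ell)}\Big)^\ell\mu^2.$$
Put $\tilde T=w_\ell\tilde Q_\ell/(\mathcal I\,4^\ell\ell!)$. By Lemma 6.3(b), the bound $\ell!\le\ell^\ell$ and (7),
$$\mathbb E(1/\tilde T)\le\frac{w_\ell}{\mathcal I}\Big(\frac{2^{26}A^2\ell(D+\ell)}{d^4}\Big)^\ell=\frac1{\mathcal I}\Big(\frac{2^{26}e^4A^2r^4}{d^4}\Big)^\ell\le\frac{\gamma^2}{256}.$$
Markov's inequality yields $\mathbb P(\tilde T\le8/\gamma)\le\gamma/32$.

If $1/8$ is regular, then so is every $\tau_{a-1}$, and $T\ge\tilde T$. By Lemma 6.4, $1/8$ fails to be regular with probability at most $\gamma/50$. Finally, $\gamma/32+\gamma/50\le\gamma/4$. $\square$

**Proof of Corollary 2.1.** By Markov's inequality, $\mathbb P(\Delta_{j,r,\gamma}=1)\le2\,\mathbb P(T>8/\gamma)$ and $\mathbb P(\Delta_{j,r,\gamma}=0)\le2\,\mathbb P(T\le8/\gamma)$. Apply the two propositions. $\square$

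**Proof of Proposition 2.3.** Put $r_0=N^{-2s/(4s+1)}<1$ and $D_0=r_0^{-1/s}$. Then $D_0\ge\ln(3M/\gamma)$ and $r_0^4/D_0=N^{-2}$. By (1), $H_s(r_0,x)\le x^2/N^2$, so $\rho_s(\gamma)\ge r_0$.

Suppose that $\rho_s(G,\gamma)\ge2r_0$ for some $G\in\{\Gamma,\Gamma'\}$. Then $\mathcal E(G,D_0,2r_0)\le3/\gamma$. Take a minimizer with at most $M$ atoms, and delete the atoms of mass less than $1/(2M)$. At least half of the mass remains. For two remaining atoms, $z=4r_0^2\,b^*Gb'$ satisfies
$$h_{D_0}(z)\le\ln(12M^2/\gamma)\le3D_0.$$
Hence $|z|\le4D_0$ and $h_{D_0}(z)\ge z^2/(5D_0)$. The renormalized measure $\pi'$ therefore satisfies
$$\iint\exp\Big(\frac{16(b^*Gb')^2}{5N^2}\Big)\,d\pi'\,d\pi'\le12/\gamma\le(3/\gamma)^3.$$
Jensen's inequality gives $N(G)\le\sqrt{15/16}\,N$, a contradiction. $\square$

**Proof of Proposition 2.4.** By (1), at $r=\Upsilon(V,z)$ we have $H_s(r,1/V)\le z$, and also $H_s(r,1/V)\ge z/2$ if $r<1$. We shall use
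$$\Upsilon(\theta V,\theta'z)\le\Upsilon(\theta\theta'V,z)\le\sqrt{\theta\theta'}\,\Upsilon(V,z)\qquad\text{for }\theta,\theta'\ge1.\tag{9}$$

(a) Let $r$ be the stated bound; we may assume that $r<1$. Apply Lemma 6.1 to a minimizer of $\mathcal E_s(G,r)$. The resulting vectors satisfy $b_i^*Gb_i\ge1/(\lambda_i^*G^{-1}\lambda_i)$, by the Cauchy–Schwarz inequality. Since $H_s(r,x)\ge4H_s(r/2,x)$, we get $H_s(r,b_i^*Gb_i)\ge2\ln(3i/\gamma)$. Keeping the diagonal terms,
$$\mathcal E_s(G,r)\ge\sum_i\pi_i^2(3i/\gamma)^2\ge\frac{(3/\gamma)^2}{\sum_ii^{-2}}>3/\gamma.$$

(b) The upper bound is (a) for the canonical basis. For the lower bound, use the point mass at $b=G^{-1}e_1/V_1$. This vector lies in $\mathbb B$ and satisfies $b^*Gb=1/V_1$.

(c) Fix $u$ and put $x_0=\kappa/V_u$. The leading $u\times u$ block of $G$ has operator norm at most $x_0$. Its entries are therefore bounded by $x_0$, and their mean absolute value is at most $x_0/\sqrt u$. By convexity, $e^{H_s(r,x)}\le1+(|x|/x_0)e^{H_s(r,x_0)}$ for $|x|\le x_0$.

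Take $\pi$ uniform on $e_1,\dots,e_u$, and $r=\Upsilon(V_u/\kappa,\frac12\ln(3u/\gamma))$. Then $\mathcal E_s(G,r)\le1+\sqrt{3/\gamma}\le3/\gamma$. Conclude by (9). $\square$

**Proof of Corollary 3.1.** The largest diagonal entry among $\Gamma^{-1}$ and $\Gamma'^{-1}$ lies between $1/(MKn)$ and $1/(Kn)$. Proposition 2.4(b) gives both inequalities.

In Model 2, take $\pi$ uniform on the $\lfloor M/2\rfloor$ vectors $e_{2i-1}-e_{2i}$. Their products $b^*\Gamma b'$ equal $2Kn$ on the diagonal and $0$ elsewhere. At $r=\Upsilon(1/(2Kn),\frac14\ln(3M/\gamma))$,
$$\mathcal E_s(\Gamma,r)\le1+\frac{(3M/\gamma)^{1/4}}{\lfloor M/2\rfloor}\le1+\frac2\gamma\le\frac3\gamma.$$
By (9), $\rho_s(\gamma)\ge8^{-1/2}\Upsilon(1/(Kn),\ln(3M/\gamma))$.

In Model 3, the vectors $\lambda_1=2\vartheta/\sqrt M$ and $\lambda_{u+1}=2(I-\vartheta\vartheta^*)e_u$ are norming, because $e_u=\frac12(\lambda_{u+1}\pm\lambda_1)$. They satisfy
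$$\lambda_1^*\Gamma^{-1}\lambda_1=\frac4{MKn},\qquad\lambda_{u+1}^*\Gamma^{-1}\lambda_{u+1}\le\frac{16M}n.$$
Moreover $\ln(3(M+1)/\gamma)\le2\ln(3M)\ln(3/\gamma)$ and $32M\ln(3M)\le8/(MK)$. Proposition 2.4(a) and (9) give $\rho_s(\gamma)\le2\sqrt8\,\Upsilon(1/(MKn),\ln(3/\gamma))$. $\square$

### 5.2 Proofs of Theorems

**Proof of Theorem 2.1.** Write $\rho=\rho_s(\gamma)$. If $\rho>1/20$, the alternative is empty and the test $\Delta=0$ suffices.

Otherwise $\mathcal E_s(G,\rho)\ge3/\gamma$ for both $G$, by continuity. Choose $j$ with $\rho^{-1/s}\le2^j<2\rho^{-1/s}$, and put $r=2\rho$. Then (4) follows from (2). Under the alternative,
$$\max_u\|P_j(p_u-q_u)\|_2\ge2^{13}\sqrt A\,\rho-\sqrt R\,2^{-js}\ge2^{11}\sqrt A\,r.$$
Corollary 2.1 applies. $\square$

**Proof of Theorem 2.2.** Apply Lemma 6.5 with $r=\rho_s(\gamma)$, a matrix $G$ attaining the maximum in Definition 1.2, and $\varepsilon=(1-\gamma)^2/5$. The prior is supported in the stated alternative, and $\mathbb E_0(\mathcal L^2)\le(3/\gamma)^\varepsilon$. The sum of the errors of any test is at least $\mathbb E_0\min(1,\mathcal L)$, which exceeds $\gamma$ by Lemma 6.6. $\square$

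**Proof of Theorem 2.3.** *Upper bound.* Put $\gamma_j=\gamma/((j+1)(j+2))$. Let $r_j$ be the smallest $r$ satisfying (4) for $D=2^j$ and level $\gamma_j$, when there is one. Reject if any of the tests $\Delta_{j,r_j,\gamma_j}$ rejects. The first type error is at most $\sum_j\gamma_j/2=\gamma/2$.

Let $\theta^2=2+2\ln(3+2/s_1)$ and $\tilde C=2^{12}\sqrt A\,\theta$. Fix $s\ge s_1$. If $\theta\tilde\rho_s>1/10$, then $\Theta_1(s,\tilde C\tilde\rho_s)$ is empty.

Otherwise choose $j$ with $\tilde\rho_s^{-1/s}\le2^j<2\tilde\rho_s^{-1/s}$, and put $z=(3/\gamma)\ln(e/\tilde\rho_s)\ge3$. Then $j+2\le(3+2/s_1)\ln(e/\tilde\rho_s)$, and $\mathcal E_s(G,\tilde\rho_s)\ge z$ for both $G$. By (2),
$$\mathcal E(G,2^j,\theta\tilde\rho_s)\ge z^{\theta^2}\ge(3+2/s_1)^2z^2\ge3/\gamma_j.$$
So $r_j$ exists and $r_j\le\theta\tilde\rho_s$. As in the proof of Theorem 2.1, (5) holds with $r=r_j$ on $\Theta_1(s,\tilde C\tilde\rho_s)$. The second type error is thus at most $\gamma/2$.

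*Lower bound.* Let $g(s)=\ln(1/\tilde\rho_s)$. For $s<s'$ we claim that
$$g(s)\le g(s')\le\frac{4+1/s}{4+1/s'}\,g(s).\tag{10}$$
The first inequality holds because $H_s(r,x)$ is nondecreasing in $s$ for $r\le1$. For the second, define $r'\le\tilde\rho_s$ by $r'^{\,4+1/s'}=\tilde\rho_s^{\,4+1/s}$. By (3), $H_{s'}(r',x)\le H_s(\tilde\rho_s,x)$. The threshold at $r'$ is at least the threshold at $\tilde\rho_s$, so $\tilde\rho_{s'}\ge r'$.

By (10), $g$ is continuous and
$$\frac{g(s_2)}{s_2}\le\frac{4s_1+1}{4s_2+1}\cdot\frac{g(s_1)}{s_1}.$$
Let $\mathcal N$ be the number of values taken by the level $j(s)=\lfloor g(s)/(s\ln2)\rfloor$ on $[s_1,s_2]$. Then $\mathcal N\ge\max(1,c\,g(s_1))$ for some $c=c(s_1,s_2)>0$. Using (10) again, there is $C_1=C_1(s_1,s_2)\ge2$ such that $\ln(e/\tilde\rho_s)\le C_1\mathcal N$ on $[s_1,s_2]$.

Put $z=3C_1/\gamma$ and $\varepsilon=(1-\gamma)^2/(5(1+\ln C_1))$. For each of the $\mathcal N$ levels, choose one $s$ with that level. Apply Lemma 6.5 with $r=\tilde\rho_s$ and a matrix $G$ attaining the maximum in the definition of $\tilde\rho_s$. The average $\mathcal L$ of the $\mathcal N$ likelihood ratios satisfies
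$$\mathbb E_0(\mathcal L^2)\le1+\frac{(z\mathcal N)^\varepsilon-1}{\mathcal N}\le z^\varepsilon\le(3/\gamma)^{(1-\gamma)^2/5}.$$
The middle inequality follows from $\mathcal N-\mathcal N^\varepsilon\ge(1-\varepsilon)(\mathcal N-1)$ and from $z^\varepsilon(1-\varepsilon)\ge1$, which holds for $z\ge4$ and $\varepsilon\le1/2$. Lemma 6.6 concludes the proof, with $\tilde c=c_1/\sqrt{5(1+\ln C_1)}$. $\square$

## 6 Appendix

**Lemma 6.1.** Let $(\lambda_i)$ be norming, and let $\pi$ be a probability measure on $\mathbb B$. There are a probability vector $(\pi_i)$ and vectors $b_i\in[-1,1]^M$, with $\lambda_i^*b_i\ge1$ whenever $\pi_i>0$, such that for every even convex function $f$,
$$\sum_{i,i'}\pi_i\pi_{i'}f(b_i^*Gb_{i'})\le\iint f(b^*Gb')\,d\pi\,d\pi.$$
For the canonical basis, the $b_i$ of positive mass lie in $\mathbb B$.

*Proof.* Assign $b$ to the first $i$ with $|\lambda_i^*b|\ge1$. Replace $b$ by $-b$ if necessary, so that $\lambda_i^*b\ge1$. This leaves the right side unchanged. Let $\pi_i$ be the mass of class $i$ and $b_i$ its barycenter, and apply Jensen's inequality to each pair of classes. $\square$

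For the next lemma, give the variables $x_{uk}$ weight $1$ and the variables $y_{uv}$ weight $2$. Let $\mathbb H_\ell$ be the completion of the space of polynomials of weight at most $2\ell$.

**Lemma 6.2.**

(a) The map $(X,F)\mapsto\mathcal D_XF$ extends to a continuous bilinear map for square-summable $X$ and $F\in\mathbb H_\ell$. The operators $\mathcal D_X$ commute.

(b) Let the variables $W_i$ have densities bounded by $R$, and let $g_i\in\mathbb R^M$ satisfy $\sum_ig_ig_i^*\preceq2I$. Then, for $F\in\mathbb H_\ell$,
$$\sum_i\mathbb E\|\mathcal D_{g_i\Phi(W_i)}F\|^2\le32A\ell\,\|F\|^2.$$

(c) For square-summable $t$, $\mathcal D_t^{2\ell}F_\ell$ is the constant
$$(2\ell)!\,(D+\ell)^{-\ell/2}\int|t^*G^{1/2}b|^{2\ell}\,d\pi(b).$$

*Proof.* We first work with polynomials and finitely supported matrices. Multiplication by a variable is adjoint to differentiation in that variable. Expanding $F$ in monomials gives
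$$\sum_{u,k}\|\partial_{x_{uk}}F\|^2+2\sum_{u,v}\|\partial_{y_{uv}}F\|^2\le2\ell\|F\|^2.\tag{11}$$

Write $S_{uv}=\partial_{y_{uv}}+\partial_{y_{vu}}$. Let $X=g\eta$, with $g$ a column and $\eta$ a row. Put
$$F'_k=\sum_ug_u\partial_{x_{uk}}F,\quad F''_v=\sum_ug_uS_{uv}F,\quad x_v(\eta)=\sum_k\eta_kx_{vk},\quad\partial_v(\eta)=\sum_k\eta_k\partial_{x_{vk}}.$$
Then
$$\mathcal D_{g\eta}F=\sum_k\eta_kF'_k+(D+\ell)^{-1/2}\sum_vx_v(\eta)F''_v.$$
The commutator $[\partial_{v'}(\eta),x_v(\eta)]$ equals $|\eta|^2\delta_{vv'}$. Therefore
$$\Big\|\sum_vx_v(\eta)F''_v\Big\|^2=|\eta|^2\sum_v\|F''_v\|^2+\sum_{v,v'}\big\langle\partial_{v'}(\eta)F''_v,\partial_v(\eta)F''_{v'}\big\rangle.$$
Applying the Cauchy–Schwarz inequality to the last sum gives
$$\|\mathcal D_{g\eta}F\|^2\le2\Big\|\sum_k\eta_kF'_k\Big\|^2+\frac2{D+\ell}\Big(|\eta|^2\sum_v\|F''_v\|^2+\sum_{v,v'}\Big\|\sum_k\eta_k\partial_{x_{v'k}}F''_v\Big\|^2\Big).\tag{12}$$

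(a) By (11) and (12), $\|\mathcal D_{g\eta}F\|\le C_\ell|g|\,|\eta|\,\|F\|$ for a finite constant $C_\ell$. Every $X$ is a sum of $M$ matrices of the form $e_u\eta$, so the extension exists. The commutator of the brackets indexed by $(u,k)$ and $(u',k')$ in the definition of $\mathcal D_X$ is $(D+\ell)^{-1/2}\delta_{kk'}(S_{u'u}-S_{uu'})=0$.

(b) Take $\eta=\Phi(W_i)$. At most $2L$ of its entries are nonzero, so $|\eta|^2\le AD$. For any square-summable family $(f_k)$ in a Hilbert space, orthonormality of the $\phi_{jk}$ gives
$$\mathbb E\Big\|\sum_k\eta_kf_k\Big\|^2\le R\int\Big\|\sum_k\phi_{jk}(z)f_k\Big\|^2dz\le A\sum_k\|f_k\|^2.$$
Insert these bounds in (12), and apply (11) to each $F''_v$. Since $D+2\ell\le2(D+\ell)$,
$$\mathbb E\|\mathcal D_{g\eta}F\|^2\le2A\sum_k\|F'_k\|^2+4A\sum_v\|F''_v\|^2.$$
Now sum over $g=g_i$ and use $\sum_ig_ig_i^*\preceq2I$. The total is at most
$$4A\sum_{u,k}\|\partial_{x_{uk}}F\|^2+32A\sum_{u,v}\|\partial_{y_{uv}}F\|^2\le32A\ell\|F\|^2,$$
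by (11).

(c) By continuity, we may assume that $t$ is finitely supported, and keep only the corresponding columns of $x$. The operator $\mathcal D_t$ lowers the weight by one, so $\mathcal D_t^{2\ell}F_\ell$ is a constant. Substitute $y=(D+\ell)^{-1/2}xx^*$. By the chain rule, $\mathcal D_t$ becomes differentiation in the direction $t$. The polynomial $F_\ell$ becomes $(D+\ell)^{-\ell/2}\int|x^*G^{1/2}b|^{2\ell}\,d\pi(b)$, which is homogeneous of degree $2\ell$. Its derivative of order $2\ell$ in the direction $t$ is $(2\ell)!$ times its value at $t$. $\square$

**Lemma 6.3.** Let $(\mathcal F_a)_{0\le a\le k}$ be a filtration. Let $\mathcal A,\mathcal A_1,\dots,\mathcal A_k$ be commuting bounded operators on a separable Hilbert space, with $\mathcal A$ nonrandom and $\mathcal A_a$ measurable with respect to $\mathcal F_a$. Assume that
$$\mathbb E\big(\|(\mathcal A_a-\mathcal A)f\|^2\mid\mathcal F_{a-1}\big)\le\|f\|^2$$
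for every $\mathcal F_{a-1}$-measurable $f$. For a nonrandom vector $F$, put $\mathcal A_E=\prod_{a\in E}\mathcal A_a$ and $Q=\sum_{E\subset\{1,\dots,k\}}\|\mathcal A_EF\|^2$.

(a) If $\mathcal A=0$, then $\mathbb E(Q)\le2^k\|F\|^2$.

(b) If $\mathcal A^kF\ne0$, then $\mathbb E(1/Q)\le2^k/\|\mathcal A^kF\|^2$.

*Proof.* (a) Successive conditioning gives $\mathbb E\|\mathcal A_EF\|^2\le\|F\|^2$ for each $E$.

(b) Put
$$Q^{(a)}=\sum_{E\subset\{1,\dots,a\}}\|\mathcal A^{k-a}\mathcal A_EF\|^2,$$
so that $Q^{(0)}=\|\mathcal A^kF\|^2$ and $Q^{(k)}=Q$. Consider the $\mathcal F_{a-1}$-measurable vector $\mathbf f=(\mathcal A^{k-a}\mathcal A_EF)_{E\subset\{1,\dots,a-1\}}$ in a direct sum of copies of the space. The operators act on it coordinatewise. By commutativity,
$$Q^{(a-1)}=\|\mathcal A\mathbf f\|^2,\qquad Q^{(a)}=\|\mathbf f\|^2+\|\mathcal A_a\mathbf f\|^2.$$
By induction on $a$, $\mathbf f\ne0$ and $Q^{(a)}>0$. The triangle and Cauchy–Schwarz inequalities give
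$$Q^{(a-1)}\le\big(\|\mathcal A_a\mathbf f\|+\|(\mathcal A_a-\mathcal A)\mathbf f\|\big)^2\le Q^{(a)}\Big(1+\frac{\|(\mathcal A_a-\mathcal A)\mathbf f\|^2}{\|\mathbf f\|^2}\Big).$$
Thus $\mathbb E(1/Q^{(a)}\mid\mathcal F_{a-1})\le2/Q^{(a-1)}$. Iterating gives the claim. $\square$

**Lemma 6.4.** Under (4), $\mathbb P(\Gamma(1/8)\not\succeq\Gamma/2)\le\gamma/100$. The same holds for $\Gamma'$.

*Proof.* Put $\bar\omega_i=\Gamma^{-1/2}\omega(i)$, so that $\sum_i\bar\omega_i\bar\omega_i^*=I$. Let $\delta_i=|\bar\omega_i|^2>0$ and $S=\sum_ie^{-1/(4\delta_i)}$.

*Step 1: $S\le\gamma/100$.* The vector $b_i=\Gamma^{-1}\omega(i)/\delta_i$ satisfies $\omega(i)^*b_i=1$. Since $\omega(i)$ is a probability vector, $\|b_i\|_\infty\ge1$. Use priors supported on the points $b_i/\|b_i\|_\infty$ in (4), together with $h_D(x)\le|x|$. For every probability vector $(\pi_i)$, this gives
$$\frac3\gamma\le\sum_{i,i'}\pi_i\pi_{i'}\exp\Big(\frac{r^2|\bar\omega_i^*\bar\omega_{i'}|}{\delta_i\delta_{i'}}\Big).$$
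Point masses show that $\delta_i\le r^2\le1/100$.

For $0\le\kappa\le1$ and $z\ge0$, we have $e^{\kappa z}\le2\cosh(\kappa z)\le2+\kappa^2e^z$. Apply this with
$$\kappa=\frac{|\bar\omega_i^*\bar\omega_{i'}|}{\sqrt{\delta_i\delta_{i'}}},\qquad z=\frac{r^2}{\sqrt{\delta_i\delta_{i'}}}\le\frac{r^2}{2\delta_i}+\frac{r^2}{2\delta_{i'}}.$$
Take $\pi_i=e^{-1/(4\delta_i)}/S$ and $z_i=\pi_i\delta_i^{-1}e^{r^2/(2\delta_i)}$. Since $\sum_{i'}(\bar\omega_i^*\bar\omega_{i'})^2=\delta_i$,
$$\frac1\gamma\le\frac3\gamma-2\le\sum_{i,i'}z_iz_{i'}(\bar\omega_i^*\bar\omega_{i'})^2\le\sum_iz_i^2\delta_i=\frac1S\sum_i\frac{\pi_i}{\delta_i}e^{(r^2-1/4)/\delta_i}\le\frac{100\,e^{-24}}S.$$

*Step 2: the probability is at most $S$.* Number the observations so that $\delta_1\ge\delta_2\ge\cdots$. Apply the Gram–Schmidt process to $\bar\omega_1,\bar\omega_2,\dots$, skipping each vector that depends linearly on the preceding ones. This gives an orthonormal basis $(f_i)$ indexed by the retained $i$. Put $\Lambda=\sum\delta_i^{-1}f_if_i^*$. Each $\bar\omega_i$ lies in the span of the $f_{i'}$ with $i'\le i$. Hence
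$$\bar\omega_i^*\Lambda\bar\omega_i\le1,\qquad\operatorname{tr}e^{-\Lambda/4}\le S.$$

Let $B_i=\Lambda^{1/2}\bar\omega_i\bar\omega_i^*\Lambda^{1/2}$ and $\Xi_i=\mathbf 1\{U_i\le1/8\}B_i$. The matrix $B_i$ has rank one and norm at most $1$, so $\log\mathbb Ee^{\Xi_i}\preceq\frac{e-1}8B_i\preceq B_i/4$. Also $\sum_iB_i=\Lambda$.

We use the following consequence of Lieb's concavity theorem [14, Corollary 3.3]. For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $\Xi$,
$$\mathbb E\operatorname{tr}\exp(H+\Xi)\le\operatorname{tr}\exp(H+\log\mathbb Ee^\Xi).$$
Apply it successively to the independent $\Xi_i$. By monotonicity of the trace exponential,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_i\Xi_i-\Lambda/2\Big)\le\operatorname{tr}e^{-\Lambda/4}\le S.$$
If $\Gamma(1/8)\not\succeq\Gamma/2$, then $\sum_i\Xi_i-\Lambda/2$ has a positive eigenvalue, and the trace on the left exceeds $1$. Markov's inequality concludes the proof. $\square$

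Let $p_0=c_0\mathbf 1_{[0,1/c_0]}$. We write $\mathbb P_0$ and $\mathbb E_0$ for the law and expectation when all the components equal $p_0$.

**Lemma 6.5.** Let $G\in\{\Gamma,\Gamma'\}$, $s>0$, $0<r\le1$, $0<\varepsilon\le1$ and $j=\lfloor\log_2r^{-1/s}\rfloor$. There is a prior on $\Theta_1(s,c_1\sqrt\varepsilon\,r)$ whose mixture likelihood ratio $\mathcal L$ with respect to $\mathbb P_0$ satisfies
$$\mathbb E_0(\mathcal L^2)\le\mathcal E_s(G,r)^\varepsilon.$$
Two such ratios $\mathcal L,\mathcal L'$ with different levels $j$ satisfy $\mathbb E_0(\mathcal L\mathcal L')=1$.

*Proof.* By symmetry, take $G=\Gamma$. Put $D=2^j$ and $\theta=c_1\sqrt\varepsilon$. For $\zeta\in\{-1,1\}^D$, let
$$\xi_\zeta=\theta rD^{-1/2}\sum_{k=1}^D\zeta_k\psi_{j,(2k-1)L}.$$
These wavelets have disjoint supports in $[0,2L[\,\subset[0,1/c_0]$. Thus $\int\xi_\zeta=0$, $\|\xi_\zeta\|_\infty\le c_0$ and $\|\xi_\zeta\|_2^2=\theta^2r^2\le R\,2^{-2js}$.

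Draw $\zeta$ uniformly, and independently draw $b$ from a minimizer $\pi$ of $\mathcal E_s(\Gamma,r)$. Set $p_u=p_0+b_u\xi_\zeta$ and $q_u=p_0$. These are densities bounded by $2c_0\le\min(R,R^2)$, so their $L_2$ norms are also at most $R$. They belong to $\Theta_1(s,\theta r)$.

Let $(b',\zeta')$ be an independent copy of $(b,\zeta)$. Then
$$\mathbb E_0(\mathcal L^2)=\mathbb E\prod_{i=1}^n\Big(1+\frac{(\omega(i)^*b)(\omega(i)^*b')}{c_0}\int\xi_\zeta\xi_{\zeta'}\Big).$$
Each factor is nonnegative, being the expectation of a product of two likelihood ratios. Using $1+x\le e^x$ and averaging over the signs,
$$\mathbb E_0(\mathcal L^2)\le\iint\cosh^D\Big(\frac{\theta^2r^2\,b^*\Gamma b'}{c_0D}\Big)\,d\pi\,d\pi.$$
By (1), $D\ln\cosh(x/D)\le2h_D(x)$. We have $\theta^2/c_0\le\varepsilon/4$ and $D>r^{-1/s}/2$. Convexity of $h_D$ therefore gives
$$2h_D(\theta^2r^2x/c_0)\le\tfrac\varepsilon2h_D(r^2x)\le\varepsilon H_s(r,x).$$
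Jensen's inequality yields the stated bound.

For two different levels the perturbations are orthogonal, so every factor in the corresponding product equals $1$. If the two priors perturb different samples, the identity follows from independence. $\square$

**Lemma 6.6.** If $\mathcal L\ge0$, $\mathbb E_0\mathcal L=1$ and $\mathbb E_0(\mathcal L^2)\le(3/\gamma)^{(1-\gamma)^2/5}$, then $\mathbb E_0\min(1,\mathcal L)>\gamma$.

*Proof.* For $0<c\le1$ we have $\min(1,\mathcal L)\ge c\mathcal L-c^2\mathcal L^2/4$. Taking $c=1/\mathbb E_0(\mathcal L^2)$ gives $\mathbb E_0\min(1,\mathcal L)\ge\frac34(\gamma/3)^{1/5}$. This exceeds $\gamma$ when $\gamma\le1/2$.

When $\gamma>1/2$, we have $\mathbb E_0(\mathcal L^2)-1\le6^{(1-\gamma)^2/5}-1\le(1-\gamma)^2$. Hence
$$\mathbb E_0\min(1,\mathcal L)=1-\tfrac12\mathbb E_0|\mathcal L-1|\ge1-\tfrac12(1-\gamma)>\gamma.\qquad\square$$
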